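# THE COST OF APPROXIMATE SUBGRADIENT CERTIFICATES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A standard stopping test in nonsmooth minimization asks for an $\varepsilon$-subgradient of norm at most $\eta$. We determine how the dimension-free cost of this test depends on $\varepsilon$. For an $L$-Lipschitz, $\rho$-weakly convex function with initial gap $\Delta$, and for $\eta\le L$ and $\varepsilon\le\Delta/2$, a deterministic method passes the test after $O\big((L/\eta)^2(\rho\Delta/\eta^2+\log^2(\Delta/\varepsilon))\big)$ oracle calls. The squared logarithm is necessary. If $\eta/L$, $\varepsilon/\Delta$ and $\rho\varepsilon/\eta^2$ are below absolute constants and the dimension is large, every randomized method needs $\Omega\big((L/\eta)^2\log^2(\Delta/\varepsilon)\big)$ calls, already on convex functions. For small tolerances and large dimension, we also obtain the exact order of the cost of approaching a point where a Lipschitz convex function has a small subgradient. In the same regime, the noise term in the cost of making the gradient small in smooth stochastic convex optimization carries exactly two logarithms. The previous lower and upper bounds carried one and three.

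AMS subject classification: 90C60, 90C25, 65K10, 49J53

## 1. MOTIVATION

A function $h:\mathbb R^N\to\mathbb R$ is $\rho$-weakly convex ($\rho$-w.c.) if $h+\frac\rho2\|\cdot\|^2$ is convex. For such functions, van Ackooij, Atenas and Sagastizábal [AAS24] study the enlargement

$$
\partial^\rho_\varepsilon h(x)=\Big\{d:\ h(y)\ge h(x)+\langle d,y-x\rangle-\tfrac\rho2\|y-x\|^2-\varepsilon\ \text{ for all }y\Big\}. \tag{1}
$$

When $\rho=0$, this is the usual $\varepsilon$-subdifferential $\partial_\varepsilon h(x)$. Its purpose is to provide a stopping test. Small exact subgradients cannot be computed in general [KS22], but subgradients collected at different points can be combined into a *certificate*

$$
d\in\partial^\rho_\varepsilon h(x),\qquad \|d\|\le\eta. \tag{2}
$$

By the Brøndsted–Rockafellar theorem, a point certified in this way is close to an almost critical point. The tolerance $\eta$ controls the slope at that point, and $\varepsilon$ controls the distance to it.

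The descent pattern of [AAS24] drives both tolerances to zero. It does so at a linear rate under an error bound and a separation condition, and Kurdyka–Łojasiewicz versions appear in [XLP26]. Here we ask how many oracle calls (2) costs when no such regularity is available.

When the tolerances are tied by $\varepsilon\approx\eta^2/\rho$, the cost is $O(\eta^{-4})$, as for the gradient of the Moreau envelope [DD19; LMZ23]. A matching deterministic lower bound is given in [LP26]. The cost of reducing $\varepsilon$ for a fixed $\eta$ is less well understood, even under convexity. Recursive regularization [All18] was used in [DD18] to approach almost critical points of convex functions at the rate $\eta^{-2}$, up to logarithms. For the Goldstein subdifferential of radius $\delta$, [KS22] gives lower bounds of orders $\eta^{-2}$ and $\log(1/\delta)$, and an upper bound polynomial in $1/\delta$. For smooth stochastic convex problems, the lower and upper bounds of [Fos+19] contain the first and the third power of a logarithm, respectively.

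We show that the correct power is two. Let $h$ be $L$-Lipschitz with $h(0)-\inf h\le\Delta$. For $\eta\le L$ and $\varepsilon\le\Delta/2$, a certificate can be computed with

$$
O\left(\frac{L^2}{\eta^2}\Big(\frac{\rho\Delta}{\eta^2}+\log^2\frac\Delta\varepsilon\Big)\right) \tag{3}
$$

oracle calls. In high dimension, the second term is necessary for every randomized method, provided that $\eta\le L/112$, $2\rho\varepsilon\le\eta^2$, and $\varepsilon/\Delta$ is below an absolute constant. In this range, the best error that $T$ calls can guarantee for convex functions is therefore

$$
\varepsilon=\Delta\exp\big(-\Theta(\eta\sqrt T/L)\big).
$$

In particular, no dimension-free linear rate is possible, even if $\eta$ stays equal to $L/112$.

Section 2 collects the rules for manipulating certificates. Section 3 proves (3), using a momentum iteration governed by an exact identity. Section 4 constructs the function behind the lower bound. Section 5 treats near-criticality, the Goldstein subdifferential and stochastic gradients. Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

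## 2. FIRST PROPERTIES OF CERTIFICATES

**2.1. An illustrative example.** For $h=|\cdot|$ on $\mathbb R$ and $x>\varepsilon/2$, one has $\partial_\varepsilon h(x)=[1-\varepsilon/x,1]$. For $\rho=0$ and $\eta<1$, a certificate exists exactly when $|x|\le\varepsilon/(1-\eta)$. Bisection finds such a point, for any translate of $h$, at a constant cost per halving of $\varepsilon$. Section 4 shows that in high dimension the cost per halving must grow with the total number of halvings.

**2.2. Transportation and aggregation.** Recall that $\partial h(x)=\partial^\rho_0h(x)$ for a $\rho$-w.c. function. Taking $y=x$ in (1) shows that the error of any approximate subgradient is nonnegative.

**Lemma 2.1** (Basic rules)**.** *Let $h$ be $\rho$-w.c., $d\in\partial^\rho_\varepsilon h(x)$ and $x'\in\mathbb R^N$.*

(i) *The vector $d'=d-\rho(x'-x)$ belongs to $\partial^\rho_{\varepsilon'}h(x')$, where*
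$$\varepsilon'=\varepsilon+h(x')-h(x)-\langle d,x'-x\rangle+\tfrac\rho2\|x'-x\|^2 .$$

(ii) *If $g\in\partial h(x')$, then $\varepsilon'\le\varepsilon+\langle g-d',x'-x\rangle$.*

(iii) *If $s\in\partial^\rho_e h(x)$ and $\lambda\in[0,1]$, then $(1-\lambda)d+\lambda s\in\partial^\rho_{(1-\lambda)\varepsilon+\lambda e}h(x)$.*

*Proof.* For (i), expand the quadratic minorant in (1) around $x'$. For (ii), insert the inequality $h(x')-h(x)\le\langle g,x'-x\rangle+\frac\rho2\|x'-x\|^2$. For (iii), combine the two minorants. □

**2.3. Relations in the convex case.** Let $h$ be convex and $L$-Lipschitz, and let $B(x,r)$ denote the closed ball. The Brøndsted–Rockafellar theorem [HL96, Thm. XI.4.2.1] states that, for every $\delta>0$,

$$
d\in\partial_\varepsilon h(x)\ \Longrightarrow\ \exists\,x'\in B(x,\delta),\ d'\in\partial h(x'):\quad\|d'-d\|\le\varepsilon/\delta. \tag{4}
$$

The sum rule [HL96, Thm. XI.3.1.1], applied to $h+\frac\rho2\|\cdot-x\|^2$, gives

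$$
\partial^\rho_\varepsilon h(x)\subset\partial_\varepsilon h(x)+B\big(0,\sqrt{2\rho\varepsilon}\big). \tag{5}
$$

By Lemma 2.1, the Goldstein subdifferential [Gol77] satisfies

$$
\partial^{\rm G}_\delta h(x):=\operatorname{conv}\bigcup_{y\in B(x,\delta)}\partial h(y)\ \subset\ \partial_{2L\delta}h(x). \tag{6}
$$

**2.4. The oracle model.** A method is a measurable, possibly randomized, rule that makes a prescribed number of adaptive oracle calls and returns a point. It knows the parameters of the function class and the tolerances. It *solves* a task if it succeeds with probability at least $1/2$ on every instance.

Outside § 5.2, our upper bounds use $h(x)$ and one arbitrary subgradient per call. Our lower bounds allow the oracle to return $h(x)$ and all of $\partial h(x)$. They only require the method to find $x$, and not the vector $d$.

## 3. COMPUTING CERTIFICATES

We measure an approximate subgradient $d\in\partial_\varepsilon^\rho h(x)$ at a scale $\tau>0$ by

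$$
\Psi=\|d\|^2+\frac{2\varepsilon}{\tau}.
$$

This is the dual objective of a proximal bundle subproblem. To reduce $\varepsilon$, we decrease $\tau$ while keeping $\Psi$ below $\eta^2$.

**3.1. A pattern that shrinks the error.** Fix $\theta\in(0,1)$ and $\tau_0>0$ with $\rho\tau_0\le1/2$. Starting from $d_0\in\partial^\rho_{\varepsilon_0}h(x_0)$, iterate

$$
\begin{aligned}
\tilde d_n&=\frac{d_n}{1-\rho\theta\tau_n},\qquad x_{n+1}=x_n-\theta\tau_n\tilde d_n,\qquad g_{n+1}\in\partial h(x_{n+1}),\\
d_{n+1}&=(1-\theta)\tilde d_n+\theta g_{n+1},\\
\varepsilon_{n+1}&=(1-\theta)\big(\varepsilon_n-\theta\tau_n\langle g_{n+1}-\tilde d_n,\tilde d_n\rangle\big),\\
\tau_{n+1}&=(1-\theta)\tau_n .
\end{aligned} \tag{7}
$$

The step has the form of [AAS24, (10)], but no descent test is made and no function values are used. For $\rho=0$, it is a subgradient method with momentum and with geometrically decreasing steps, the latter as in [Gof77]. The steps decrease by exactly the momentum factor $1-\theta$, and this produces a cancellation.

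**Lemma 3.1** (Energy identity)**.** *If $h$ is $\rho$-w.c., then $d_n\in\partial^\rho_{\varepsilon_n}h(x_n)$ for all $n$. Moreover, $\Psi_n=\|d_n\|^2+2\varepsilon_n/\tau_n$ satisfies*

$$
\Psi_{n+1}=\|\tilde d_n\|^2+\frac{2\varepsilon_n}{\tau_n}+\theta^2\|g_{n+1}-\tilde d_n\|^2. \tag{8}
$$

*Proof.* We have $\tilde d_n=d_n-\rho(x_{n+1}-x_n)$. By Lemma 2.1(i)–(ii), $\tilde d_n$ is an approximate subgradient at $x_{n+1}$ with error $\varepsilon_n-\theta\tau_n\langle g_{n+1}-\tilde d_n,\tilde d_n\rangle$. Item (iii) then gives the inclusion at step $n+1$. To obtain (8), add the identities

$$
\begin{aligned}
\|d_{n+1}\|^2&=\|\tilde d_n\|^2+2\theta\langle g_{n+1}-\tilde d_n,\tilde d_n\rangle+\theta^2\|g_{n+1}-\tilde d_n\|^2,\\
2\varepsilon_{n+1}/\tau_{n+1}&=2\varepsilon_n/\tau_n-2\theta\langle g_{n+1}-\tilde d_n,\tilde d_n\rangle. \qquad\square
\end{aligned}
$$

In the convex case, one step thus reduces $\log\tau$ by about $\theta$ and increases $\Psi$ by $O(\theta^2L^2)$.

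**Theorem 3.2** (Root-exponential decrease of the error)**.** *Let $h$ be $\rho$-w.c. and $L$-Lipschitz, let $0<\eta\le L$, and let $T\ge1$ be an integer. Suppose that $\rho\tau_0\le1/2$ and $\Psi_0\le\eta^2/8$. With $\theta=\eta/(6L\sqrt T)$, the pattern (7) gives*

$$
\|d_T\|\le\eta,\qquad \varepsilon_T\le\frac{\tau_0\eta^2}2\exp\Big(-\frac{\eta\sqrt T}{6L}\Big),\qquad \|x_T-x_0\|\le\tau_0\eta .
$$

*Proof.* Put $P_n=\prod_{i<n}(1-\rho\theta\tau_i)$. Since $\sum_i\theta\tau_i\le\tau_0$, we have $1/2\le P_n\le1$. We claim that

$$
P_n^2\Psi_n\le\eta^2/8+4n\theta^2L^2\le\eta^2/4\qquad(0\le n\le T).
$$

The second inequality follows from the choice of $\theta$, and the first holds for $n=0$. If it holds at $n<T$, then $\|\tilde d_n\|=P_n\|d_n\|/P_{n+1}\le\eta$. Hence $\|g_{n+1}-\tilde d_n\|\le2L$. Multiplying (8) by $P_{n+1}^2$ and using $\varepsilon_n\ge0$ gives

$$P_{n+1}^2\Psi_{n+1}\le P_n^2\Psi_n+4\theta^2L^2,$$

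which proves the claim. Thus $\Psi_T\le\eta^2$. The first two assertions follow because $\tau_T\le\tau_0e^{-\theta T}$. The third follows by summing $\|x_{n+1}-x_n\|\le\theta\tau_n\eta$. □

**3.2. Obtaining a first certificate.** The starting triple comes from a bundle method with aggregation. Both the method and its estimate are of a classical type [Kiw83; LMZ23]. We include a proof for completeness.

**Lemma 3.3** (Initialization)**.** *Let $h$ be $\rho$-w.c. and $L$-Lipschitz, with $h(0)-\inf h\le\Delta$. Let $\tau>0$ satisfy $\rho\tau\le1$, and let $0<\psi\le L^2$. A triple $(x,d,\varepsilon)$ with $d\in\partial^\rho_\varepsilon h(x)$ and $\Psi\le\psi$ can be computed with at most*

$$1+\frac{144L^2}{\psi}\Big(1+\frac{4\Delta}{\tau\psi}\Big)$$

*oracle calls.*

*Proof.* A cycle starts at a center $x$, with $d\in\partial h(x)$ and $\varepsilon=0$, so that $\Psi\le L^2$. The first center is $0$. While $\Psi>\psi$, call the oracle at $y=x-\tau d$ and obtain $g\in\partial h(y)$.

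If $h(y)\le h(x)-\tau\Psi/4$, start a new cycle at $y$. This happens at most $4\Delta/(\tau\psi)$ times.

Otherwise, transport $g$ to $x$. By Lemma 2.1(i), $s=g-\rho\tau d$ belongs to $\partial^\rho_eh(x)$ for a computable $e$ satisfying

$$
\langle s,d\rangle+\frac e\tau=\frac{h(x)-h(y)}\tau-\frac{\rho\tau}2\|d\|^2\le\frac\Psi4 .
$$

Replace $(d,\varepsilon)$ by $(1-\lambda)(d,\varepsilon)+\lambda(s,e)$, with $\lambda=\Psi/(36L^2)$. As long as $\Psi\le L^2$, we have $\|s-d\|\le3L$. Also $\|d\|^2+\varepsilon/\tau\ge\Psi/2$. The new value therefore satisfies

$$
\Psi^+\le\Psi+2\lambda\Big(\frac\Psi4-\frac\Psi2\Big)+9\lambda^2L^2=\Psi-\frac{\Psi^2}{144L^2}.
$$

So $\Psi$ decreases, and $1/\Psi$ grows by at least $1/(144L^2)$. It follows that each cycle uses at most $144L^2/\psi$ trial points. □

**Theorem 3.4** (Upper bound)**.** *Let $h$ be $\rho$-w.c. with $\rho\ge0$, $L$-Lipschitz, and such that $h(0)-\inf h\le\Delta$. For $0<\eta\le L$ and $0<\varepsilon\le\Delta/2$, a deterministic method computes $(x,d)$ satisfying (2) with at most*

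$$
C\frac{L^2}{\eta^2}\Big(\frac{\rho\Delta}{\eta^2}+\log^2\frac\Delta\varepsilon\Big)
$$

*oracle calls.*

*Proof.* Set $\tau_0=\min\{1/(2\rho),\Delta/\eta^2\}$, with $1/0=+\infty$. Lemma 3.3 with $\tau=\tau_0$ and $\psi=\eta^2/8$ costs at most $C(L/\eta)^2(1+\rho\Delta/\eta^2)$ calls. Then apply Theorem 3.2 with $T=\lceil36(L/\eta)^2\log^2(\Delta/\varepsilon)\rceil$. Since $\tau_0\eta^2\le\Delta$, we obtain $\varepsilon_T\le\varepsilon$. □

## 4. A CONVEX FUNCTION THAT IS HARD TO CERTIFY

The classical hard function of [NY83] is a maximum of shifted coordinates, and it reveals one coordinate per call. It cannot give the bound we seek: after about $\eta^{-2}$ calls, a method can make the known pieces tie and obtain a certificate with $\varepsilon=0$. We use instead a sum of weighted running maxima. The weights are chosen so that a fast decrease in the size of successive coordinates forces every subgradient to be large.

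In §§ 4.1–4.3 we work in normalized units. Fix $0<\eta\le1/8$ and an integer $T$ with

$$
m:=\eta\sqrt T\ge1,\qquad\text{and put}\qquad K=6T,\quad\beta=\eta/\sqrt T\le1/64 .
$$

**4.1. A sum of running maxima.** Define the weights

$$
\kappa_0=1,\qquad\kappa_l=\beta^{1/4}l^{-3/4}e^{-\beta l}\quad(l\ge1).
$$

**Lemma 4.1** (Properties of the weights)**.** *We have $\sum_{l\ge0}\kappa_l\le5$. The ratios $\nu_l=\kappa_{l-1}/\kappa_l$, $l\ge1$, exceed $1$, are nonincreasing, and satisfy*

$$
\log\nu_l\le3\beta+310\,\kappa_{2l}^2/\beta. \tag{9}
$$

*Proof.* Comparison with an integral gives $\sum_{l\ge1}\kappa_l\le\Gamma(1/4)<4$. The ratios are $\nu_1=\beta^{-1/4}e^\beta$ and $\nu_l=(l/(l-1))^{3/4}e^\beta$ for $l\ge2$. They are nonincreasing because $\beta\le1/8$.

We have $\log\nu_1\le\beta+\beta^{-1/2}$, and $\log\nu_l\le\beta+2/l$ for $l\ge2$. If $\beta l>1$, this gives $\log\nu_l\le3\beta$. If $\beta l\le1$, it gives

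$$
\log\nu_l\le\beta+2\beta^{-1/2}l^{-3/2}\le\beta+2^{5/2}e^4\kappa_{2l}^2/\beta ,
$$

and $2^{5/2}e^4<310$. □

Consider the convex polyhedral function

$$
F(\xi)=\sum_{j=1}^K\max\Big\{-1,\ \max_{1\le i\le j}\kappa_{j-i}\xi_i\Big\},\qquad\xi\in\mathbb R^K. \tag{10}
$$

It satisfies $F(0)=0$ and attains its minimum $-K$ at $\xi^*=-\kappa_K^{-1}(1,\dots,1)$. Since $\beta K=6m\ge1$,

$$
\|\xi^*\|=K^{3/2}(\beta K)^{-1/4}e^{\beta K}\le15\,T^{3/2}e^{6m}. \tag{11}
$$

We shall use the Hardy–Littlewood maximal inequality [HaL30]: for $s\in\ell^2(\mathbb Z)$,

$$
\sum_j(s_j^*)^2\le16\sum_js_j^2,\qquad\text{where}\quad s^*_j=\sup_{l\ge0}\frac1{2l+1}\sum_{|i-j|\le l}|s_i|. \tag{12}
$$

Vectors in $\mathbb R^K$ are extended by zero. We write $\xi_{<k}$, $\xi_{\ge k}$ and $\xi_{>k}$ for the corresponding subvectors.

**Proposition 4.2** (Location of small subgradients)**.** *There is an absolute constant $A_0\ge9$ such that, if $s\in\partial F(\xi)$ and $\|s\|\le7\eta$, then*

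$$\|\xi_{>T}\|\ge\tfrac15T^{3/2}e^{-A_0m}.$$

*Proof.* Put $y=-\xi$, $\gamma_0=1$ and

$$\gamma_j=\min\Big\{1,\min_{i\le j}\kappa_{j-i}y_i\Big\},\qquad 1\le j\le K.$$

Call $i\le j$ *active at $j$* if $\kappa_{j-i}y_i=\gamma_j$. By the sum and max rules, $s=\sum_js^j$. Here $s^j$ is a convex combination of the vectors $\kappa_{j-i}e_i$ with $i$ active at $j$, together with $0$ if $\gamma_j=1$. In particular, every $s^j$ is nonnegative.

First, all $y_i$ are positive. Otherwise, let $j$ be the first index with $y_j\le0$. Then $\gamma_j<1$ and $j$ is the only index active at $j$. This gives $s_j\ge\kappa_0=1$, contrary to $\|s\|<1$. Hence all $\gamma_j$ are positive too.

Next we show that

$$
\log\frac{\gamma_{j-1}}{\gamma_j}\le3\beta+\frac{1240}\beta(s_j^*)^2\qquad(1\le j\le3T). \tag{13}
$$

This is clear if $\gamma_j=1$. Suppose that $\gamma_j<1$, let $i$ be the smallest index active at $j$, and put $l=j-i$. As above, $l=0$ would give $s_j\ge1$. Thus $l\ge1$, and

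$$
\gamma_{j-1}\le\kappa_{l-1}y_i=\nu_l\gamma_j. \tag{14}
$$

Take any $j'$ with $j\le j'\le j+l$, and note that $j'\le2j\le K$. We have $\gamma_{j'}\le\kappa_{j'-i}y_i\le\gamma_j<1$. For $i'<i$, the choice of $i$ and the monotonicity of the ratios give

$$
\kappa_{j-i'}y_{i'}>\kappa_{j-i}y_i
\qquad\text{and}\qquad
\frac{\kappa_{j'-i'}}{\kappa_{j-i'}}\ge\frac{\kappa_{j'-i}}{\kappa_{j-i}} .
$$

Multiplying these inequalities shows that $i'$ is not active at $j'$. Therefore $s^{j'}$ is supported in $[j-l,j+l]$, and its entries sum to at least $\kappa_{2l}$. There are $l+1$ choices of $j'$, so

$$
s_j^*\ge\frac{l+1}{2l+1}\kappa_{2l}\ge\frac{\kappa_{2l}}2 .
$$

Together with (14) and (9), this proves (13).

Summing (13) and using (12), we obtain for all $j\le3T$

$$
\log\frac1{\gamma_j}\le9\beta T+1240\cdot16\cdot49\,\frac{\eta^2}\beta=A_0m,
$$

because $\beta T=\eta^2/\beta=m$. Finally, for $T<i\le2T$,

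$$
5y_i\ge\sum_{l=0}^{T-1}\kappa_ly_i\ge\sum_{l=0}^{T-1}\gamma_{i+l}\ge Te^{-A_0m}.
$$

These $T$ coordinates give the stated bound. □

**4.2. Lipschitz truncation.** The Lipschitz constant of $F$ grows with $T$. Its usual Lipschitz envelope could reveal many coordinates in a single call. We therefore take a separate partial envelope for each initial segment of coordinates.

For $1\le k\le K$, let $F_k$ be given by (10) with the inner maximum restricted to $i\le\min\{j,k\}$. It depends only on $\xi_1,\dots,\xi_k$. Set

$$
G_k(\xi)=\min_{z\in\mathbb R^{k-1}}\big\{F_k(z,\xi_k)+\|z-\xi_{<k}\|\big\},\qquad G=\max_{1\le k\le K}G_k,
$$

with $G_1=F_1$.

**Lemma 4.3** (Truncation)**.**

(i) *Each $G_k$ is convex and $6$-Lipschitz, depends only on $\xi_1,\dots,\xi_k$, and satisfies $-K\le G_k\le F$.*

(ii) *If $k'>k$, then $G_{k'}(\xi)\le G_k(\xi)+12\|\xi_{\ge k}\|$.*

(iii) *If $s\in\partial G(\xi)$ and $\|s\|<1$, then $s\in\partial F(\xi)$.*

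*Proof.* (i) Partial minimization preserves convexity. The function $G_k$ is $1$-Lipschitz in $\xi_{<k}$ and, by Lemma 4.1, $5$-Lipschitz in $\xi_k$. The bounds follow from $-K\le F_k\le F$.

(ii) By (i), it suffices to treat the case $\xi_{\ge k}=0$. For $z\in\mathbb R^{k-1}$ we have $F_{k'}(z,0,\dots,0)=F_k(z,0)$. Indeed, in each maximum, the indices beyond $k$ only repeat the value $0$ given by the index $k$. Using $(z,0,\dots,0)$ as a competitor in $G_{k'}$ yields $G_{k'}(\xi)\le G_k(\xi)$.

(iii) Since $F_K=F$, there is $\zeta$ with $G_K(\xi)=F(\zeta)+\|\zeta-\xi\|$. Hence

$$
G(\xi)\ge F(\zeta)+\|\zeta-\xi\|\ge G(\zeta)+\|\zeta-\xi\|\ge G(\xi)+(1-\|s\|)\|\zeta-\xi\|.
$$

It follows that $\zeta=\xi$ and $G(\xi)=F(\xi)$. As $G\le F$, we conclude that $s\in\partial F(\xi)$. □

**4.3. Hiding the coordinates.** The remaining devices are standard: small offsets [NY83], a random rotation [Car+20], and a cone that makes distant queries uninformative [DG20]. For use in § 5.2, each call may reveal the function on a small ball.

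**Proposition 4.4** (Hard distribution)**.** *Let $A=A_0+7$, $r=e^{-Am}$ and $N\ge4\cdot10^5\,T^5r^{-4}$. There is a random convex $7$-Lipschitz function $h$ on $\mathbb R^N$ with the following properties.*

(i) *It has a minimizer of norm at most $T^{3/2}/r$, and $h(0)-\min h\le6T$.*

(ii) *Suppose that a method makes $T$ calls, each revealing $h$ on the ball of radius $r$ around the query. With probability at least $9/10$, its output $\hat x$ satisfies*

$$
\operatorname{dist}\big(0,\partial_{Tr}h(x)\big)>\eta\qquad\text{for all }x\in B(\hat x,T^{3/2}r).
$$

*Proof.* Let $U$ have uniformly random orthonormal columns $u_1,\dots,u_K\in\mathbb R^N$. Put $R_*=T^{3/2}/r$ and $R_0=27R_*$. Define

$$
h^{(k)}(x)=\max\Big\{7\|x\|-R_0,\ \max_{1\le i\le k}\big[G_i(U^\top x)-24ri\big]\Big\},\qquad h=h^{(K)}.
$$

The function $h^{(k)}$ depends only on $u_1,\dots,u_k$. Since $G_i(U^\top x)\le6\|x\|$, it equals $7\|x\|-R_0$ whenever $\|x\|>R_0$.

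By (11), $x^*=U\xi^*$ has norm at most $R_*$. Lemma 4.3(i) gives $h\ge-K-24r$, with equality at $x^*$, and $h(0)\le-24r$. This proves (i).

*What the method sees.* Fix its random choices. Consider the run in which the $k$th call is answered using $h^{(k)}$. Denote the queries by $z_1,\dots,z_T$ and the output by $z_{T+1}$. Then $z_k$ depends only on $u_1,\dots,u_{k-1}$. Given these columns, the others are uniformly distributed in their orthogonal complement, so

$$
\mathbb E\big[\|(U^\top z_k)_{\ge k}\|^2\,\big|\,u_1,\dots,u_{k-1}\big]\le\frac KN\|z_k\|^2 .
$$

By Markov's inequality and a union bound, the event

$$
\|(U^\top z_k)_{\ge k}\|\le\frac r{2R_0}\|z_k\|\qquad(1\le k\le T+1) \tag{15}
$$

fails with probability at most $(T+1)K(2R_0/r)^2/N\le1/10$. Assume that it holds.

We claim that $h=h^{(k)}$ on $B(z_k,r)$. If $\|z_k\|>2R_0$, both functions equal the cone there. Otherwise $\|(U^\top x)_{\ge k}\|\le2r$ on this ball, and Lemma 4.3(ii) gives $G_i(U^\top x)-24ri\le G_k(U^\top x)-24rk$ for $i>k$. This proves the claim. By induction, the run coincides with the run on $h$, and $\hat x=z_{T+1}$.

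*Absence of certificates.* Suppose that $d\in\partial_{Tr}h(x)$, with $\|d\|\le\eta$ and $\|x-\hat x\|\le T^{3/2}r$. Let

$$\bar h=\max\{7\|\cdot\|-R_0,\ G\circ U^\top\}.$$

Since $\bar h-144Tr\le h\le\bar h$, we have $d\in\partial_{145Tr}\bar h(x)$. Apply (4) with $\delta=145Tr/\eta\le145T^{3/2}r$. We obtain $x'$ and $d'\in\partial\bar h(x')$ with

$$
\|d'\|\le2\eta,\qquad\|x'-\hat x\|\le146\,T^{3/2}r .
$$

Outside $B(0,R_0)$ the gradient of $\bar h$ has norm $7$. Thus $\|x'\|\le R_0$ and $\|\hat x\|\le2R_0$. By (15) and $e^7>1000$,

$$
\|(U^\top x')_{>T}\|\le147\,T^{3/2}r<\tfrac15T^{3/2}e^{-A_0m}. \tag{16}
$$

By the max rule, $d'=(1-\lambda)Us+\lambda w$, where $\lambda\in[0,1]$, $s\in\partial G(U^\top x')$, and $w$ is a subgradient of the cone. If $\lambda>0$, the cone is active, so $7\|x'\|\ge R_0-K\ge21R_*$. Then $w=7x'/\|x'\|$ and

$$\langle w,x'-x^*\rangle\ge7(\|x'\|-R_*)\ge\tfrac72\|x'-x^*\|.$$

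Moreover $\langle Us,x'-x^*\rangle\ge0$, because $\xi^*$ minimizes $G$. Taking the inner product of $d'$ with $x'-x^*$ gives $7\lambda\le4\eta$. This bound also holds if $\lambda=0$. Hence

$$\|s\|\le\frac{2\eta+7\lambda}{1-\lambda}\le7\eta<1 .$$

By Lemma 4.3(iii), $s\in\partial F(U^\top x')$. Proposition 4.2 now contradicts (16). □

**4.4. The lower bound.** We return to general units and write $\bar\eta\le1/8$ for the normalized tolerance. Given $\ell\ge2A$, we apply Proposition 4.4 with $T=\lfloor(\ell/(A\bar\eta))^2\rfloor$. Then

$$
m\ge1,\qquad r\ge e^{-\ell},\qquad T\ge c\,\ell^2/\bar\eta^2. \tag{17}
$$

The rescaled function $\tilde h=a\,h(\cdot/b)$ satisfies $\partial_{a\varepsilon}\tilde h(bx)=(a/b)\,\partial_\varepsilon h(x)$. It is $L$-Lipschitz when $a/b=L/7$.

**Theorem 4.5** (Lower bound)**.** *There is an absolute constant $c>0$ with the following property. Let $0<\eta\le L/112$, $0<\varepsilon\le c\Delta$ and $0\le2\rho\varepsilon\le\eta^2$. Let $N$ exceed a fixed polynomial in $L/\eta$ and $\Delta/\varepsilon$. Consider the task of finding $x$ with $\operatorname{dist}(0,\partial^\rho_\varepsilon h(x))\le\eta$, for convex $L$-Lipschitz functions on $\mathbb R^N$ with $h(0)-\min h\le\Delta$. Every randomized method that solves it makes at least*

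$$
c\,\frac{L^2}{\eta^2}\log^2\frac\Delta\varepsilon
$$

*oracle calls.*

*Proof.* By (5), a successful output satisfies $\operatorname{dist}(0,\partial_\varepsilon h(x))\le2\eta$. Take

$$\bar\eta=14\eta/L,\qquad \ell=\log\frac{\Delta}{6\varepsilon},\qquad a=\frac{\Delta}{6T},\qquad b=\frac{7a}{L}.$$

For $c$ small enough, $\ell\ge2A$. The rescaled function has gap at most $\Delta$, and $aTr=\Delta r/6\ge\varepsilon$. By Proposition 4.4, a method with $T$ calls succeeds with probability at most $1/10$ on average over $h$, and hence on some fixed $h$. The bounds on $T$ and $N$ follow from (17) and the definition of $T$. □

For $\rho=0$, Theorems 3.4 and 4.5 match up to an absolute constant. For $\rho>0$, the remaining term of (3) is covered by earlier work. Suppose that (2) holds with $\rho\varepsilon\le\eta^2$, and let $p$ minimize $h+\rho\|\cdot-x\|^2$. Strong convexity and (1) give $\rho\|p-x\|^2\le\eta\|p-x\|+\varepsilon$. So the gradient $2\rho(x-p)$ of the Moreau envelope has norm at most $4\eta$. For that criterion, [LP26] proves a matching deterministic lower bound when $\Delta\le L^2/\rho$. Wherever both lower bounds apply, (3) is optimal among deterministic methods.

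## 5. CONSEQUENCES FOR OTHER CRITICALITY MEASURES

**5.1. Near-criticality and the Goldstein subdifferential.** Call $x$ *$(\delta,\eta)$-near-critical* if some point of $B(x,\delta)$ has a subgradient of norm at most $\eta$.

**Corollary 5.1** (Approaching a small subgradient)**.** *Consider convex $L$-Lipschitz functions with a minimizer in $B(0,R)$. Let $0<\eta\le L/56$ and $0<\delta\le cR$, for a small absolute constant $c$. In sufficiently high dimension, the deterministic and the randomized complexity of finding a $(\delta,\eta)$-near-critical point are both*

$$
\Theta\Big(\frac{L^2}{\eta^2}\log^2\frac R\delta\Big).
$$

*If $\delta\le cR(\eta/L)^2$, the same holds for finding $x$ with $\operatorname{dist}(0,\partial^{\rm G}_\delta h(x))\le\eta$.*

*Proof.* The subgradient method reaches a gap of at most $\eta R$ in $O(L^2/\eta^2)$ calls [NY83]. From that point, apply Theorem 3.4 with $\rho=0$ and tolerances $\eta/2$ and $\varepsilon=\eta\delta/2$. By (4), the output is $(\delta,\eta)$-near-critical. It therefore also satisfies the Goldstein condition.

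For the lower bounds, use (17) with $\bar\eta=7\eta/L$, $b=Rr/T^{3/2}$ and $a=bL/7$. The rescaled function has a minimizer in $B(0,R)$. The ball in Proposition 4.4(ii) now has radius $Rr^2$. This is at least $\delta$ for $\ell=\frac12\log(R/\delta)$, which proves the first lower bound.

For the second, take $\ell=\frac13\log(\eta R/(2L\delta))$. The assumption on $\delta$ gives $\ell\ge\frac16\log(R/\delta)$. The error in Proposition 4.4(ii) becomes

$$aTr=\eta Rr^2/m\ge\eta Rr^3\ge2L\delta,$$

and (6) concludes the proof. □

**5.2. Small gradients from a stochastic oracle.** Let $f$ be convex with an $M$-Lipschitz gradient. Each call now returns unbiased estimates of $f(x)$ and $\nabla f(x)$, using fresh randomness. The gradient estimate has mean squared error at most $\sigma^2$. Following [Fos+19], we consider two classes and associate a ratio $Q$ with each:

- $f$ has a minimizer in $B(0,R)$, and $Q=MR/\eta$;
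- $f(0)-\inf f\le\Delta$, and $Q=M\Delta/\eta^2$.

The bounds of [Fos+19] for reaching $\|\nabla f(x)\|\le\eta$ are

$$
\Omega\Big(\sqrt Q+\frac{\sigma^2}{\eta^2}\log Q\Big)\qquad\text{and}\qquad O\Big(\sqrt Q\log Q+\frac{\sigma^2}{\eta^2}\log^3Q\Big).
$$

To close this gap, we use a proximal counterpart of Lemma 3.1. Put

$$
f_t(x)=\min_y\Big\{f(y)+\frac{\|y-x\|^2}{2t}\Big\},\qquad\Phi_t(x)=\frac2t\big(f(x)-f_t(x)\big).
$$

By Fenchel duality, $\Phi_t(x)$ is the least value of $\Psi$ at scale $t$ among all approximate subgradients at $x$.

**Lemma 5.2** (Halving the scale)**.** *If $f$ is convex and $f(y)+\|y-x\|^2/(2t)\le f_t(x)+\gamma$, then*

$$
\Phi_t(y)\le\frac2t\big(f_t(x)-f_{2t}(x)\big)+\frac{2\gamma}t\le\Phi_{2t}(x)+\frac{2\gamma}t .
$$

*Proof.* From $\|z-x\|^2\le2\|z-y\|^2+2\|y-x\|^2$ we get $f_{2t}(x)\le f_t(y)+\|y-x\|^2/(2t)$. Combining this with the hypothesis gives the first inequality. Now let $z$ attain $f_{2t}(x)$. Testing $f_t(x)$ with $(x+z)/2$ gives $f_t(x)\le\frac12(f(x)+f_{2t}(x))$, which is the second inequality. □

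Errors from successive scales thus add up in the *squared* slope. In recursive regularization they add up in the slope itself, and this accounts for its third logarithm. Proximal stages with geometrically decreasing parameters were used for a different purpose in [FKT20].

**Theorem 5.3** (Stochastic complexity)**.** *Consider either of the two classes.*

(i) *If $Q\ge2$, there is a method that returns $x$ with $\mathbb E\|\nabla f(x)\|^2\le\eta^2/2$ after at most $C\big(\sqrt Q+\sigma^2\eta^{-2}\log^2Q\big)$ calls.*

(ii) *Suppose that $Q$ exceeds an absolute constant and $N$ exceeds a fixed power of $Q$. Every method that achieves $\|\nabla f(x)\|\le\eta$ with probability at least $1/2$, for all admissible functions and oracles, makes at least $c\,\sigma^2\eta^{-2}\log^2Q$ calls.*

*Proof.* (i) We use the following result [GL12, Prop. 9]. Let $\varphi$ be $\mu$-strongly convex, with a $\Lambda$-Lipschitz gradient and minimizer $p$. Started at $x$, the AC-SA method uses $T$ stochastic gradients of variance at most $\sigma^2$ and returns $y$ with

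$$
\mathbb E\varphi(y)-\varphi(p)\le C_0\Big(\frac{\Lambda\|x-p\|^2}{T^2}+\frac{\sigma^2}{\mu T}\Big), \tag{18}
$$

where $C_0$ is absolute. Set $x_0=0$, $J=1+\lfloor\log_2Q\rfloor$, and

$$
t_k=2^{1-k}Q/M,\qquad T_k=\big\lceil k\sqrt{Mt_k}+J\sigma^2/\eta^2\big\rceil\qquad(1\le k\le J).
$$

Obtain $x_k$ by $T_k$ steps of AC-SA on $f+\|\cdot-x_{k-1}\|^2/(2t_k)$, started at $x_{k-1}$. Let $p_k$ be the minimizer of this function and $\gamma_k$ the optimality gap of $x_k$. Put $\phi_0=\eta^2$ and $\phi_k=\Phi_{t_k}(x_k)$. We claim that

$$
\phi_k\le\phi_{k-1}+2\gamma_k/t_k,\qquad\|p_k-x_{k-1}\|^2\le2t_k^2\phi_{k-1}. \tag{19}
$$

Both inequalities hold whenever $\Phi_{2t_k}(x_{k-1})\le\phi_{k-1}$. The first is then Lemma 5.2. The second follows from strong convexity:

$$
\frac{\|p_k-x_{k-1}\|^2}{2t_k}\le f(x_{k-1})-f_{t_k}(x_{k-1})\le t_k\Phi_{2t_k}(x_{k-1}).
$$

This covers $k\ge2$. It also covers $k=1$ in the second class, where $\Phi_{2t_1}(0)\le\Delta/t_1=\eta^2$. In the first class, $t_1=R/\eta$ and $f_{t_1}(0)\le\min f+R^2/(2t_1)$. Hence $\|p_1\|\le R$, and the first inequality of Lemma 5.2 gives $\phi_1\le\eta^2+2\gamma_1/t_1$. This proves (19).

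Since $Mt_k\ge1$, we may apply (18), conditionally on $x_{k-1}$, with $\Lambda=2M$ and $\mu=1/t_k$. We obtain

$$
\mathbb E\phi_k\le\Big(1+\frac{8C_0}{k^2}\Big)\mathbb E\phi_{k-1}+\frac{2C_0\eta^2}J .
$$

The product of these factors is bounded, so $\mathbb E\phi_J\le C\eta^2$. Smoothness gives $\Phi_t(x)\ge\|\nabla f(x)\|^2/(1+Mt)$, and $Mt_J<2$. Therefore $\mathbb E\|\nabla f(x_J)\|^2\le3C\eta^2$. The number of calls is

$$\sum_kT_k\le C\sqrt Q+J^2\sigma^2/\eta^2.$$

Running the method with a small absolute multiple of $\eta$ proves (i).

(ii) Use (17) with $\bar\eta=1/8$ and $\ell=\frac13\log Q$. Let $h$ be as in Proposition 4.4, and let $f$ be its Moreau envelope with parameter $r/7$. Then $f$ is convex and $7$-Lipschitz, and its gradient is $(7/r)$-Lipschitz. It has the same minimizers as $h$, and its gap is at most $6T$.

The proximal point of $x$ lies in $B(x,r)$, and $\nabla f(x)$ is a subgradient of $h$ there. Thus an exact call to $f$ can be simulated by one call in Proposition 4.4(ii). After $T$ such calls, the output has $\|\nabla f\|>1/8$ with probability at least $9/10$.

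For this function and tolerance, the ratios of the two classes are at most $56T^{3/2}/r^2$ and $2688T/r$. Since $T\le\ell^2$ and $1/r\le e^\ell$, both are at most $e^{3\ell}=Q$ when $Q$ is large. These ratios are invariant under rescaling. We can therefore rescale $f$ so that it belongs to the prescribed class and the tolerance becomes $\eta$. Its Lipschitz constant becomes $56\eta$.

We now thin the oracle, as in [Arj+23]. With probability $q=\min\{1,(56\eta/\sigma)^2\}$ it returns $(f(x),\nabla f(x))/q$, and otherwise it returns $(0,0)$. This oracle is unbiased, and its gradient has variance at most $\sigma^2$.

By Markov's inequality, a method with at most $T/(10q)$ calls receives more than $T$ informative answers with probability at most $1/10$. Outside that event, it is simulated by a randomized method with $T$ exact calls. Its success probability is thus at most $1/5$ on some fixed instance. Finally, $T/(10q)\ge c\,\sigma^2\eta^{-2}\log^2Q$ by (17). □

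The term $\sqrt Q$ is already known to be necessary [Fos+19]. For large $Q$ and in high dimension, the complexity is therefore

$$
\Theta\Big(\sqrt Q+\frac{\sigma^2}{\eta^2}\log^2Q\Big).
$$

**Concluding remarks.** The upper and lower bounds reflect the same balance. Halving the error with $T'$ oracle calls adds about $L^2/T'$ to the squared norm of the approximate subgradient. Making $J$ halvings within a budget $\eta^2$ then costs about $J^2L^2/\eta^2$ calls. We have not determined the sharp constant in the exponent $\eta\sqrt T/L$. Nor have we determined the smallest dimension in which the randomized lower bound holds.
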